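# The Price of an Unknown Error Variance in Shrinkage Prediction with Many Regressors

Claude

*Autonomous unpublished manuscript*

This paper treats prediction in the normal linear model with a fixed design, when few or no degrees of freedom are left for error. The regret of an estimator is the amount by which the mean squared error of its fitted values exceeds that of the best ridge, uniform shrinkage or principal component estimator. For known $\sigma^2$, regret of order $\sigma^2$ is attainable. For unknown $\sigma^2$, we seek the least $\pi$ such that some estimator has regret at most $A\sigma^2+\pi\|\beta\|^2$ at all parameter values. For every design, we determine $\pi$ within a factor $1\pm\delta$ by an explicit function of the singular values. Here $A$ must exceed a constant and may be changed by a constant factor, both depending only on $\delta$. For designs of rank $n-1$ whose inverse eigenvalues have a bounded coefficient of variation, and for $1\ll A\ll n$, the answer is asymptotically the harmonic mean of the nonzero eigenvalues of $XX^t$. The proposed estimator is also optimal, in the same sense, at all signal-to-noise ratios for which the unavoidable regret is at most a fixed multiple of $n\sigma^2$.

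*Key words and phrases:* Aggregation, harmonic mean, linear regression model, many regressors, oracle inequality, prediction, ridge regression, unknown variance.

## 1 Introduction

We study prediction when the regressors are so numerous that the error variance cannot be estimated in the usual way. The model is

$$y=\beta_0 1_n+X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix with centered columns and rank $r\ge1$. The parameters $\beta_0$, $\beta$ and $\sigma>0$ are unknown. Put $N=n-1$. When $p\ge N$, one typically has $r=N$, and all least squares residuals vanish.

Let $d_1^2\ge\dots\ge d_N^2\ge0$ be the eigenvalues of $XX^t$ on the orthogonal complement of $1_n$. Let the rows of the $N\times n$ matrix $F$ be corresponding orthonormal eigenvectors. Then

$$z=Fy\sim\mathcal N_N(\theta,\sigma^2I_N),\qquad \theta=FX\beta,$$

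independently of $\bar y$, and

$$\theta_i=0\quad(i>r),\qquad \sum_{i\le r}\theta_i^2/d_i^2\le\|\beta\|^2.\tag{1.2}$$

Every $\theta$ vanishing beyond $r$ arises from a $\beta$ giving equality in (1.2). We identify an estimator $\tilde\beta$ with $\tilde\theta=FX\tilde\beta$ and use the risk

$$R(\tilde\beta)=E\|X\tilde\beta-X\beta\|^2=E\|\tilde\theta-\theta\|^2.$$

The familiar shrinkage estimators have the form $\tilde\theta_i=(1-b_i)z_i$, $i\le r$, with

$$b_i=\frac1{1+\lambda},\qquad b_i=\frac1{1+\lambda d_i^2},\qquad\text{or}\qquad b_i=1\{i>m\},\tag{1.3}$$

where $0\le\lambda\le\infty$ and $0\le m\le r$. These are uniform shrinkage, ridge regression and principal component regression. Let $R^*=R^*(\beta,\sigma)$ be the least risk among them, and call $\operatorname{Reg}(\tilde\beta)=R(\tilde\beta)-R^*$ the regret. For known $\sigma^2$, the choice within such a family is well understood. Kneip (1994) proved an oracle inequality for unbiased risk minimization, and Bellec and Yang (2020) attained regret $O(\sigma^2)$ by aggregation.

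Srivastava and Kubokawa (2005) estimated $\lambda$ by empirical Bayes methods and proved dominance over least squares when residual degrees of freedom exist. For $r=N$, they proposed to estimate $\sigma^2$ from a chosen number of trailing principal components, and left the risk of that procedure open.

Other methods for unknown variance include generalized cross-validation, which Li (1986) showed to be asymptotically optimal under an eigenvalue condition. Arlot and Bach (2009), Golubev (2011), and Baraud, Giraud and Huet (2014) proved oracle inequalities with a leading factor larger than one, under restrictions on the candidates or with additional bias terms. In sparse regression, Verzelen (2012) showed that an unknown variance can prevent adaptation. To our knowledge, the loss that an unknown variance forces on shrinkage estimators for a given design has not been determined.

We measure this loss by the *price*

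$$\mathcal P(A)=\inf\left\{\pi\ge0:\ \text{some }\tilde\beta(y)\text{ has }\operatorname{Reg}(\tilde\beta)\le A\sigma^2+\pi\|\beta\|^2\text{ for all }\beta_0,\beta,\sigma\right\}.\tag{1.4}$$

Our main result gives an explicit function $\Pi_B$ of $d_1,\dots,d_N$ such that

$$(1-\delta)\Pi_{CA}\le\mathcal P(A)\le(1+\delta)\Pi_{A/C}\qquad(A\ge2C),$$

where $C$ depends only on $\delta$. No condition is placed on $n$, $p$ or $X$. If $r=N$, the numbers $d_i^{-2}$ have a bounded coefficient of variation, and $1\ll A\ll N$, this becomes

$$\mathcal P(A)\sim H=\frac{N}{\sum_i d_i^{-2}}.\tag{1.5}$$

The reason for (1.5) is that a vector $\beta$ with squared norm about $\sigma^2\sum_i d_i^{-2}$ can reproduce pure noise. For general designs the imitation need only be good enough to escape a test, and the formula reflects this.

Section 2 defines $\Pi_B$ and the estimator. Section 3 states the upper and lower bounds, with an extension to penalized estimators and other norms. Section 4 evaluates the price in examples. Section 5 contains concluding remarks, and the proofs are in the Appendix.

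## 2 Shrinkage Estimators for Unknown Variance

### 2.1 The comparison class

A subset of $[0,1]^r$ is a *chain* if it is totally ordered coordinatewise. Each family in (1.3) is a compact chain. More generally, we allow $R^*$ to be the least risk over any union $\mathcal B$ of $J$ compact chains that contains all constant vectors in $[0,1]^r$. Thus (1.3) has $J=3$. One may add, for example, the ridge-principal component family of Srivastava and Kubokawa (2005) with a fixed number of unshrunk components.

### 2.2 The cost of imitating the error

The Kullback–Leibler divergence of $\mathcal N(0,1-h)$ from $\mathcal N(0,1)$ is

$$I(h)=-\tfrac12\{h+\log(1-h)\},\qquad \frac{h^2}4\le I(h)\le\frac{h^2}{4(1-h)}\quad(0\le h<1).\tag{2.1}$$

Fix $B\ge2$, and put $L(a)=\log(Na^2/B)$ for $0<a<1$. Call $t\in[0,a]^N$ *feasible* if

$$t_i=0\quad(i>r),\qquad \sum_{i=1}^N I(a-t_i)\le L(a).$$

With $\min\emptyset=\infty$, $\sup\emptyset=0$ and $\psi(a)=a^2/(1-a)$, define

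$$c_B(a)=\min_{t\text{ feasible}}\sum_{i\le r}\frac{t_i}{d_i^2},\qquad \Pi_B=\sup_{0<a<1}\frac{Na^2}{c_B(a)},\tag{2.2}$$

$$\Phi_B(\tau)=\sup\{N\psi(a):\ c_B(a)\le(1-a)\tau\}\qquad(\tau\ge0).\tag{2.3}$$

Then $\Phi_B(\tau)\le\Pi_B\tau$, and both quantities are nonincreasing in $B$.

To interpret them, compare pure noise of variance one with noise of variance $1-a$ plus a signal $\theta_i\sim\mathcal N(0,t_i)$. Overlooking this signal causes regret about $Na^2$. An estimator with risk $B$ under pure noise can afford a false detection only with probability about $e^{-L(a)}$. Hence $c_B(a)$ is the least expected $\|\beta\|^2$ of such a signal that must be overlooked.

Since $\log x\le x/e$, every feasible $t$ satisfies

$$\sum_i(a-t_i)^2\le4L(a)\le\frac{3Na^2}{2B},\qquad \sum_it_i\ge Na\left(1-\sqrt{\frac3{2B}}\right).\tag{2.4}$$

In particular, $c_B(a)>0$ and $\Pi_B<\infty$.

The minimization in (2.2) reduces to one scalar equation. With $u=a/(1-a)$, put

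$$w_i=\min(u,\mu/d_i^2)\quad(i\le r),\qquad w_i=u\quad(i>r),\qquad h_i=\frac{w_i}{1+w_i},\tag{2.5}$$

where $\mu$ is the least nonnegative number for which $\sum_iI(h_i)\ge L(a)$. It exists because $NI(a)>L(a)$. If $(N-r)I(a)>L(a)$, then $c_B(a)=\infty$. Otherwise, as shown in the Appendix,

$$c_B(a)=\sum_{i\le r}\frac1{d_i^2}\left(a-\frac{\mu}{\mu+d_i^2}\right)_+.\tag{2.6}$$

### 2.3 Upper-bound variance estimator (UV)

Fix $0<\eta\le1/10$ and suppose that $N\ge4eB$. Define

$$a_0=\sqrt{eB/N},\qquad u_m=(1+\eta)^m\frac{a_0}{1-a_0},\qquad a_m=\frac{u_m}{1+u_m}\qquad(0\le m\le M),$$

where $M$ is the first index with $u_M\ge1/\eta$. Let $w_{mi}$ be the weights (2.5) for $a=a_m$, and put

$$s_m=\frac{\sum_iw_{mi}z_i^2}{\sum_iw_{mi}/(1+w_{mi})},\qquad \hat\sigma^2_{UV}=\min_{0\le m\le M}s_m.\tag{2.7}$$

We shall see that each $s_m$ is an upper confidence bound for $\sigma^2$, with error probability at most $e^{-L(a_m)}$ for every $\beta$.

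### 2.4 Aggregated shrinkage estimator (AS)

Here all vectors are restricted to their first $r$ coordinates. Write each candidate estimator as $z-f(z)$, and put $k_f=\operatorname{div}f$. For $b\in\mathcal B$, we have $f_i=b_iz_i$ and $k_f=\sum_ib_i$. Given a variance estimate $s\ge0$, choose a probability measure $\hat Q$ on the candidates that minimizes

$$(1-\eta)\left\|\int f\,dQ\right\|^2+\eta\int\|f\|^2dQ-2s\int k_f\,dQ.\tag{2.8}$$

A minimizer exists by compactness, and $\hat f=\int f\,d\hat Q$ is unique by strict convexity. The aggregate is $z-\hat f$.

Criterion (2.8) is the $Q$-aggregation of Dai, Rigollet and Zhang (2012). Its use for linear smoothers, including with an estimated variance, was studied by Bellec (2018).

We define $\hat\beta^{AS}$ as the aggregate with $s=\hat\sigma^2_{UV}$. If $N<4eB$, we define it to be the least squares estimator.

## 3 Shrinkage predictors and their regret

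Consider the predictor $\bar y+x^t\tilde\beta$ of a new response. Following Copas (1983) and Srivastava and Kubokawa (2005), let $x$ be drawn from the empirical distribution of the rows of $X$. The mean squared prediction error is then $(1+n^{-1})\sigma^2+n^{-1}R(\tilde\beta)$. The bounds below, divided by $n$, therefore apply to prediction error.

**Theorem 3.1** *Let $0<\delta<1$ and $\eta=\delta/10$. There is a constant $C$, depending only on $\delta$ and $J$, such that for every design, every $B\ge2$ and all $\beta_0,\beta,\sigma$,*

$$\operatorname{Reg}(\hat\beta^{AS})\le CB\sigma^2+(1+\delta)\Pi_B\|\beta\|^2.\tag{3.1}$$

*Moreover, whenever $\|\beta\|^2\le\tau\sigma^2$ and $\Phi_B(\tau)\le N/\delta$,*

$$\operatorname{Reg}(\hat\beta^{AS})\le CB\sigma^2+(1+\delta)\sigma^2\Phi_B(\tau).\tag{3.2}$$

The converse assumes only that the estimator does well on pure noise.

**Theorem 3.2** *Let $0<\delta<1$. There is a constant $C$, depending only on $\delta$, such that the following holds for every design and every $B\ge C$. If an estimator has risk at most $B\sigma^2/C$ at $\beta_0=0$, $\beta=0$ for every $\sigma$, then for all $\sigma>0$ and $\tau\ge0$,*

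$$\sup_{\beta_0,\ \|\beta\|^2\le\tau\sigma^2}\operatorname{Reg}(\tilde\beta)\ge(1-\delta)\sigma^2\Phi_B(\tau).$$

The estimator $\hat\beta^{AS}$ does not use $\tau$. Apart from the term $CB\sigma^2$ and a constant change in $B$, it therefore attains the lower bound throughout the range in (3.2).

**Corollary 3.1** *For $0<\delta<1$, there is a constant $C$, depending only on $\delta$ and $J$, such that for every design and every $A\ge2C$,*

$$(1-\delta)\Pi_{CA}\le\mathcal P(A)\le(1+\delta)\Pi_{A/C}.$$

The method also applies to nonlinear candidates. Call a map $\tilde\theta:\mathbb R^r\to\mathbb R^r$ *firmly nonexpansive* if $z\mapsto2\tilde\theta(z)-z$ is 1-Lipschitz. The fitted values of least squares with a fixed convex penalty, such as the lasso, have this property.

When $r=N$, any norm $\|\cdot\|_\circ$ on $\mathbb R^p$ induces the norm $\varphi(z)=\min\{\|\beta\|_\circ:FX\beta=z\}$. For $\zeta\sim\mathcal N_N(0,I_N)$, put

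$$\bar\varphi=E\varphi(\zeta),\qquad \omega=\operatorname{Var}\varphi(\zeta)/\bar\varphi^2.$$

**Theorem 3.3** *Let the candidates in (2.8) and in $R^*$ be least squares and $J$ fixed firmly nonexpansive estimators. Let $0<\delta<1$ and $\eta=\delta/10$. Below, $C$ depends only on $\delta$.*

(1) *The bounds (3.1) and (3.2) hold with $CB$ replaced by $C(B+J+\sqrt{JN})$.*

(2) *If $r=N$, the aggregate with $s=\{\varphi(z)/\bar\varphi\}^2$ has regret at most*

$$C(N\omega+J+\sqrt{JN})\sigma^2+4(1+\delta)\frac N{\bar\varphi^2}\|\beta\|_\circ^2.$$

(3) *Let $r=N$. Suppose that an arbitrary estimator has risk at most $A\sigma^2$ whenever $\beta=0$, and at most $K\sigma^2+\pi\|\beta\|_\circ^2$ everywhere, for some finite $K$. Then*

$$\pi\ge\frac{(\sqrt N-\sqrt A)_+^2}{\bar\varphi^2(1+\omega)}.$$

Suppose that $r=N$, the candidates include the zero estimator, and $N\omega+J+\sqrt{JN}\ll A\ll N$. Then the price, measured in $\|\beta\|_\circ^2$, is asymptotically between one and four times $N/\bar\varphi^2$.

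Taking $K=N$ and $\pi=0$ in (3) also shows why dominance is too much to ask when $r=N$. An estimator that is never worse than least squares cannot have $A<N$.

## 4 Evaluation of the Price and Examples

For $1\le k<N$, put $H_k=N/\sum_{i\le N-k}d_i^{-2}$, with $H_k=0$ if $d_{N-k}=0$. Define

$$G_B=\max_{1\le k<N}H_k\min\left\{1,\ \sqrt{\frac1k\log_+\frac N{Bk}}\right\}.$$

When $r=N$, let $H$ be as in (1.5), and put $\chi=N\sum_id_i^{-4}/(\sum_id_i^{-2})^2$.

**Proposition 4.1** (1) *For every design and every $B\ge12$,*

$$\tfrac12G_{12B}\le\Pi_B\le12\,G_{B/12}.$$

(2) *If $r=N$, $2\le B\le N/4$ and $\gamma=\sqrt{3\chi/(2B)}<1$, then*

$$H\le\Pi_B\le\frac H{1-\gamma},\qquad \frac{(H\tau)^2}{N+H\tau}-2B\le\Phi_B(\tau)\le\frac1{(1-\gamma)^2}\frac{(H\tau)^2}{N+H\tau}.$$

**Corollary 4.1** *Let $J$ be fixed. Along any sequence with $r=N$, $A/\chi\to\infty$ and $A/N\to0$, we have $\mathcal P(A)/H\to1$. This remains true if $R^*$ is the least risk of the ridge estimators alone.*

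The upper limit follows from Corollary 3.1 and Proposition 4.1(2), since reducing the comparison class cannot raise the price. The lower limit follows from Theorem 3.3(3), because $E\varphi(\zeta)^2=N/H$ for the Euclidean norm.

**Example 1.** Let $d_i^2=Ni^{-2\alpha}$ with $\alpha>0$. Then $\chi$ is bounded, and for $1\ll A\ll N$,

$$\mathcal P(A)\sim(2\alpha+1)N^{1-2\alpha}.$$

The price tends to zero exactly when $\alpha>1/2$.

**Example 2.** Let $X$ be obtained by centering a matrix of independent standard normal entries, with $p/N\to c\in(1,\infty)$. The Marchenko–Pastur law and the convergence of the least eigenvalue (Bai and Silverstein, 2010) show that, almost surely, $\chi$ stays bounded and $H\sim p-N$. Hence $\mathcal P(A)\sim p-N$ for $1\ll A\ll N$.

**Example 3.** Let $d_1=\dots=d_r=1$, with $\nu=N-r$ residual degrees of freedom. Put $a_B=\sup\{a:\nu I(a)\le\log(Na^2/B)\}$. By (2.4),

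$$a_B\le\Pi_B\le\frac{a_B}{1-\sqrt{3/(2B)}}.$$

Let $A\to\infty$ with $\log A=o(\log N)$. Corollary 3.1 gives

$$\mathcal P(A)\sim\begin{cases}1,&\nu/\log N\to0,\\ I^{-1}(1/c),&\nu/\log N\to c\in(0,\infty),\\ 2\sqrt{\nu^{-1}\log\{N/(A\nu)\}},&\nu/\log N\to\infty,\ A\nu/N\to0.\end{cases}$$

Thus residual degrees of freedom do not lower the price, to first order, until their number is of order $\log N$.

**Example 4.** Let $d_{N+1-j}^2=j^2/N$. Then $H$ is bounded, but $H_k$ is of order $k$ for $k\le N/2$. Proposition 4.1(1) shows that $\mathcal P(A)$ is of order $\sqrt{N/A}$ for $1\ll A\ll N$. The harmonic mean is therefore not the answer for every design.

## 5 Concluding Remarks

For normal errors and a fixed design, we have determined the regret caused by an unknown variance and constructed an estimator that attains it. The variance estimator (2.7) removes the need to choose an effective rank. It is the least of several upper confidence bounds, each with an error probability matched to the harm that its failure would cause.

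The upper and lower bounds are evaluated at levels that differ by a constant factor. This has no first-order effect in Examples 1–3, but it can matter for other spectra. The constants in the proofs are large, and we make no claim about small samples. For general spectra the lower bound uses uniform shrinkage, so the price for ridge regression alone is determined here only under the conditions of Corollary 4.1. We do not know whether the factor four in Theorem 3.3(2) can be reduced.

## 6 Appendix

Write $z=\theta+\sigma\zeta$ and $g(s)=(s-\sigma^2)_+^2/s$, with $g(0)=0$. The constant $C$ may change from line to line.

In the first two lemmas all vectors lie in $\mathbb R^r$. The candidates are those of Section 2.1 or of Theorem 3.3. In both cases $0\le k_f\le N$ almost surely, and $f=0$ is a candidate. Let $f^*$ be a candidate attaining $R^*$, and define

$$\xi(v)=\sigma\zeta^tv(z)-\sigma^2\operatorname{div}v(z),\qquad \Xi=\sup_f\left\{-2\xi(f-f^*)-\eta^3\|f-f^*\|^2\right\}\ge0.$$

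**Lemma 6.1** *For any statistic $s\ge0$, the aggregate has regret at most*

$$(1+5\eta)N\,Eg(s)+8N\sigma^{-2}E(\sigma^2-s)_+^2+E\Xi+\sigma^2/\eta.$$

**Proof.** Put $\hat k=\int k_f\,d\hat Q$, $k^*=k_{f^*}$, and

$$\rho=\|\hat f-f^*\|,\qquad V=\int\|f-\hat f\|^2d\hat Q,\qquad W=\rho^2+V=\int\|f-f^*\|^2d\hat Q.$$

The derivative of (2.8) at $\hat Q$ toward the point mass at $f^*$ is nonnegative. This reads

$$\|\hat f\|^2-\|f^*\|^2-2s(\hat k-k^*)\le-(1-\eta)\rho^2-\eta V.\tag{6.1}$$

The same inequality with $0$ in place of $f^*$ gives

$$\|\hat f\|^2\le Ns/(1-\eta/2).\tag{6.2}$$

The loss of the aggregate minus the loss of $z-f^*$ is

$$\Delta=G-2\int\xi(f-f^*)\,d\hat Q,\qquad G=\|\hat f\|^2-\|f^*\|^2-2\sigma^2(\hat k-k^*).$$

Hence $\Delta\le G+\eta^3W+\Xi$. We distinguish three ranges of $\alpha=\sigma^2/s$.

Suppose that $\eta^2\le\alpha\le2$. Multiply (6.1) by $\alpha$, and use $\|\hat f\|^2-\|f^*\|^2=2\hat f^t(\hat f-f^*)-\rho^2$. We obtain

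$$G\le2|1-\alpha|\,\|\hat f\|\rho-(1-2\alpha\eta)\rho^2-\alpha\eta W\le\frac{(1-\alpha)^2\|\hat f\|^2}{1-2\alpha\eta}-\eta^3W.$$

By (6.2), the fraction is at most $(1+5\eta)Ng(s)$ if $\alpha\le1$. It is at most $4N(\sigma^2-s)^2/\sigma^2$ if $1<\alpha\le2$.

Suppose that $\alpha>2$, including the case $s=0$. Then (6.1) gives

$$G+\eta W\le2N\sigma^2\le8N(\sigma^2-s)^2/\sigma^2.$$

Finally, suppose that $\alpha<\eta^2$. We bound $\Delta$ by the loss of the aggregate:

$$\Delta\le(1+\eta)\|\hat f\|^2+(1+\eta^{-1})\left\{2N\eta^2s+\sigma^2(\|\zeta\|^2-2N)_+\right\}.$$

Here $s\le g(s)/(1-\eta^2)^2$. Using (6.2) and $\eta\le1/10$, we get

$$\Delta\le(1+5\eta)Ng(s)+2\eta^{-1}\sigma^2(\|\zeta\|^2-2N)_+.$$

Since $E(\chi_N^2-2N)_+\le E(\chi_N^2-N)^2/(4N)=1/2$, taking expectations proves the lemma. ∎

The first part of the next lemma is the ordered-process argument of Kneip (1994) and Bellec and Yang (2020). We include a proof.

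**Lemma 6.2** *For the class in Section 2.1, $E\Xi\le CJ\sigma^2$. For the class in Theorem 3.3, $E\Xi\le C(J+\sqrt{JN})\sigma^2$. Here $C$ depends only on $\eta$.*

**Proof.** By scaling, take $\sigma=1$. For the first class, put $m_i=1+\theta_i^2$ and $x=b-b^*$, where $b^*$ corresponds to $f^*$. The expression defining $\Xi$ is $Z(x)-\eta^3U(x)$, where

$$U(x)=\sum_ix_i^2m_i,\qquad Z(x)=-\sum_i\left\{2x_i(\zeta_iz_i-1)+\eta^3x_i^2(z_i^2-m_i)\right\}.$$

Both functions are additive over the positive and negative parts of $x$. As $b$ runs through a chain, each part runs through a chain. It therefore suffices to bound the expected supremum over one chain $\Gamma\ni0$ contained in $[0,1]^r$ or in $[-1,0]^r$.

For $x,x'\in\Gamma$, we have $\sum_i(x_i-x_i')^2m_i\le|U(x)-U(x')|$. The difference $Z(x)-Z(x')$ is a sum of independent centered terms with fourth moments at most $C(x_i-x_i')^4m_i^2$. Thus

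$$E\{Z(x)-Z(x')\}^4\le C|U(x)-U(x')|^2.$$

Let $S_T=\sup\{|Z(x)|:x\in\Gamma,\ U(x)\le T\}$. At level $l$, divide $[0,T]$ into $2^l$ equal intervals. Choose a representative from $\Gamma$ for each interval meeting $U(\Gamma)$, taking $0$ at level zero. Linking each representative to that of its parent interval, and using the continuity of $Z$, gives

$$(ES_T^4)^{1/4}\le C\sum_{l\ge1}2^{l/4}(T2^{-l})^{1/2}\le C\sqrt T.$$

Since $(S-c)_+\le S^4/c^3$ for $S\ge0$ and $c>0$,

$$E\sup_\Gamma(Z-\eta^3U)\le ES_1+\sum_{l\ge0}E(S_{2^{l+1}}-\eta^32^l)_+\le C+C\sum_{l\ge0}2^{-l}.$$

For the second class, each $v=f-f^*$ is 1-Lipschitz. We use the second-order Stein identity, valid for Lipschitz $v$ (Stein, 1981; Bellec and Zhang, 2021):

$$E\xi(v)^2=E\|v\|^2+E\operatorname{tr}\{(\nabla v)^2\}.$$

Put $m=E\|v\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|v\|\le1$, so $E\xi(v)^2\le m^2+2N$. With $T=\eta^3m^2/2+\sqrt{JN}$, the inequalities $-2\xi\le T+\xi^2/T$ and $\|v\|^2\ge m^2/2-(\|v\|-m)^2$ give

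$$-2\xi(v)-\eta^3\|v\|^2\le\sqrt{JN}+\xi(v)^2/T+(\|v\|-m)^2.$$

The last two terms have total expectation at most $2\eta^{-3}+2\sqrt{N/J}+1$. Summing them over the $J$ candidates other than $f^*$ completes the proof. ∎

**Lemma 6.3** *Suppose that $L=L(a)>0$. With the weights (2.5), put $q=\sum_ih_i$ and $s=q^{-1}\sum_iw_iz_i^2$. Then*

$$Es\le\max\left\{\frac{\sigma^2}{1-a},\frac{\|\beta\|^2}{c_B(a)}\right\},\qquad \operatorname{Var}s\le\frac{\sigma^2u^2}{L}Es,\qquad E(\sigma^2-s)_+^2\le\frac{\sigma^4u^2e^{-L}}{2L^2}.$$

**Proof.** Put $t_i=a-h_i$. If $t_i>0$, then $i\le r$ and $w_i=\mu/d_i^2$. Since $h_i=w_i(1-h_i)$,

$$q=(1-a)\sum_iw_i+\mu\sum_{i\le r}t_i/d_i^2.$$

By (1.2), $qEs\le\sigma^2\sum_iw_i+\mu\|\beta\|^2$. If $\mu>0$, then $\sum_iI(h_i)=L$, so $t$ is feasible and $\sum_{i\le r}t_i/d_i^2\ge c_B(a)$. Comparing the two expressions term by term gives the first bound. The same comparison applies when $\mu=0$.

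By (2.1), $L\le\sum_ih_iw_i/4\le uq/4$. Also,

$$q^2\operatorname{Var}s=\sum_iw_i^2(2\sigma^4+4\sigma^2\theta_i^2)\le4\sigma^2uq\,Es.$$

These two inequalities give the second bound.

For every $\theta_i$, we have $E\exp\{-w_iz_i^2/(2\sigma^2)\}\le(1+w_i)^{-1/2}=(1-h_i)^{1/2}$. Markov's inequality therefore gives, for $x\ge0$,

$$P\{s\le(1-x)\sigma^2\}\le\exp\left\{-\sum_iI(h_i)-\frac{qx}2\right\}\le e^{-L-qx/2}.$$

Multiplying by $2x$ and integrating gives $E(1-s/\sigma^2)_+^2\le8e^{-L}/q^2$. The third bound follows from $q\ge4L/u$. ∎

**Proof of (2.6).** Suppose that $(N-r)I(a)\le L(a)$, and again put $t_i=a-h_i$. If $\mu=0$, this is the only feasible vector. If $\mu>0$, use the convexity of $I$ and $I'(h_i)=w_i/2$. For every feasible $t'$ they give $\sum_iw_i(t_i-t_i')\le0$, whence

$$\mu\sum_{i\le r}t_i/d_i^2=\sum_iw_it_i\le\sum_iw_it_i'\le\mu\sum_{i\le r}t_i'/d_i^2.$$

Thus $t$ is a minimizer, which is (2.6). ∎

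**Proof of Theorem 3.1.** If $N<4eB$, the risk is at most $11B\sigma^2$ and there is nothing to prove. Otherwise, put $L_m=L(a_m)$. We have

$$L_0=1,\qquad 1+u_m\le\frac3\eta,\qquad \frac{a_{m+1}}{a_m}=1+\frac\eta{1+u_{m+1}}.$$

Hence $L_m\ge1+m\eta^2/2$. By Lemma 6.3,

$$N\sigma^{-2}E(\sigma^2-\hat\sigma^2_{UV})_+^2\le B\sigma^2\sum_{m=0}^M\frac{(1+u_m)^2}{2L_m^2}\le CB\sigma^2.\tag{6.3}$$

Next let $\|\beta\|^2\le\tau\sigma^2$, and define $a^*\in[0,1)$ by $N\psi(a^*)=\Phi_B(\tau)$.

Suppose that $a^*<a_M$, and let $m$ be the first index with $a_m>a^*$. By (2.3), $c_B(a_m)>(1-a_m)\tau$. Lemma 6.3 then gives $Es_m\le\sigma^2(1+u_m)$. The function $g$ is nondecreasing, and $g'$ is Lipschitz with constant $2/\sigma^2$. Since $\psi(a_m)=u_m^2/(1+u_m)$,

$$Eg(\hat\sigma^2_{UV})\le g(Es_m)+\sigma^{-2}\operatorname{Var}s_m\le\sigma^2\psi(a_m)\left(1+\frac9{\eta^2L_m}\right).$$

If $L_m<9/\eta^3$, then $N\psi(a_m)=Be^{L_m}(1+u_m)\le CB$. Otherwise $m\ge1$, and $\psi(a_m)\le(1+\eta)^2\psi(a_{m-1})\le(1+\eta)^2\psi(a^*)$. In both cases,

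$$NEg(\hat\sigma^2_{UV})\le CB\sigma^2+(1+\eta)^3\sigma^2\Phi_B(\tau).\tag{6.4}$$

Since $\psi(a_M)\ge1/\{\eta(1+\eta)\}>1/\delta$, this covers every $\tau$ with $\Phi_B(\tau)\le N/\delta$.

For (3.1), take $\tau=\|\beta\|^2/\sigma^2$, so that $\sigma^2\Phi_B(\tau)\le\Pi_B\|\beta\|^2$. Only the case $a^*\ge a_M$ remains. Lemma 6.3 gives

$$Na_M^2Es_M\le\max\{N\sigma^2\psi(a_M),\ \Pi_B\|\beta\|^2\}=\Pi_B\|\beta\|^2.$$

As $g(s)\le s$ and $a_M\ge1/(1+\eta)$,

$$NEg(\hat\sigma^2_{UV})\le(1+\eta)^2\Pi_B\|\beta\|^2.\tag{6.5}$$

Insert (6.3)–(6.5) and Lemma 6.2 into Lemma 6.1. The theorem follows from $(1+5\eta)(1+\eta)^3\le1+10\eta=1+\delta$. ∎

**Proof of Theorem 3.2.** We use a change of measure in the manner of the constrained risk inequality of Brown and Low (1996). Fix $0<\eta\le1/10$, to be chosen at the end, and put $C=\eta^{-3}\exp\{1/(2\eta^2)\}$.

If $\Phi_B(\tau)=0$, take $\beta=0$. Otherwise, fix $a$ with $c_B(a)\le(1-a)\tau$, and let $t$ attain $c_B(a)$. The hypothesis is preserved by rescaling, so we may assume that $\sigma^2=1-a$. It suffices to show that the supremum of the regret is at least $(1-\delta)Na^2$. Put $h_i=a-t_i$, $S=\sum_ih_i^2$ and $L=L(a)$. Feasibility implies $Na^2\ge B$.

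*The two distributions.* Put

$$s=1-\eta a,\qquad t_i'=\min\{t_i,(1-\eta)a\},\qquad v_i=\sigma^2+t_i'\le s.$$

Under $P_0$, let $\beta_0=0$ and $\beta=0$, with error variance $s$. Under $P_1$, let the error variance be $\sigma^2$, and draw independently

$$\theta_i\sim\mathcal N(0,t_i'),\qquad \sqrt n\,\beta_0\sim\mathcal N(0,s-\sigma^2).$$

Choose $\beta$ with equality in (1.2), so that $E_1\|\beta\|^2\le\tau\sigma^2$. The mean $\bar y$ has the same law under $P_0$ and $P_1$.

*The estimator is small under $P_1$.* We have

$$h_i':=1-\frac{v_i}s=\frac{(h_i-\eta a)_+}{1-\eta a}\le h_i-\eta h_i(1-h_i).$$

Integrating $I'(h)=h/\{2(1-h)\}$ from the last expression up to $h_i$ gives

$$I(h_i)-I(h_i')\ge\tfrac12(1-\eta)h_i\log(1+\eta h_i)\ge\eta h_i^2/4.$$

Let $\Lambda$ be the log likelihood ratio of $y$ for $P_1$ against $P_0$. Then

$$E_1\Lambda=\sum_iI(h_i')\le L-\eta S/4,\qquad \operatorname{Var}_1\Lambda=\tfrac12\sum_ih_i'^2\le S/2.$$

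Since $\sqrt{S/(2\eta)}-\eta S/4\le1/(2\eta^2)$, Chebyshev's inequality gives $P_1\{\Lambda>L+1/(2\eta^2)\}\le\eta$.

Let $D=\{\|\tilde\theta\|^2>\eta^2Na^2\}$. The hypothesis and Markov's inequality give $P_0(D)\le e^{-L}/(C\eta^2)$. Therefore

$$P_1(D)\le\eta+e^{L+1/(2\eta^2)}P_0(D)\le2\eta.\tag{6.6}$$

*Restriction to the ball.* Put $Y=\|\beta\|^2-E_1\|\beta\|^2$ and $\Omega=\{Y\le0\}$. As $Y$ is a weighted sum of independent centered $\chi_1^2$ variables, $E_1Y^4\le15(E_1Y^2)^2$. Hölder's inequality gives

$$(E_1Y^2/15)^{1/2}\le E_1|Y|=2E_1(-Y)_+\le2\{P_1(\Omega)E_1Y^2\}^{1/2}.$$

Hence $P_1(\Omega)\ge1/60$.

*The regret on $\Omega$.* Write

$$E_1[1_\Omega\operatorname{Reg}(\tilde\beta)]=E_1[1_\Omega(\|\theta\|^2-R^*)]+E_1[1_\Omega(\|\tilde\theta\|^2-2\tilde\theta^t\theta)].\tag{6.7}$$

Uniform shrinkage by the factor $a$ gives $R^*\le(1-a)^2\|\theta\|^2+Na^2(1-a)$. Thus

$$\|\theta\|^2-R^*\ge Na^2+a(2-a)(\|\theta\|^2-Na).$$

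By (2.4) and $N\ge B\ge8/\eta^2$,

$$E_1\big|\|\theta\|^2-Na\big|\le\eta Na+\sum_ih_i+a\sqrt{2N}\le2\eta Na.$$

The first term on the right of (6.7) is therefore at least $Na^2\{P_1(\Omega)-4\eta\}$.

Given $y$, the $\theta_i$ are independent with means $m_i=t_i'z_i/v_i$ and variances at most one. Put $p_y=P_1(\Omega\mid y)$ and $T=\|m\|+1$. By the Cauchy–Schwarz inequality,

$$E_1[1_\Omega(\|\tilde\theta\|^2-2\tilde\theta^t\theta)\mid y]\ge p_y\|\tilde\theta\|^2-2\sqrt{p_y}\,\|\tilde\theta\|T\ge-2\eta\sqrt N\,aT-T^21_D.$$

The $m_i$ are centered normal with variances $t_i'^2/v_i\le a^2$, and $Na^2\ge1$. Hence $E_1T\le2\sqrt N\,a$ and $(E_1T^4)^{1/2}\le(1+3^{1/4})^2Na^2$. By (6.6), the second term in (6.7) is at least $-(4\eta+8\sqrt\eta)Na^2$.

Dividing (6.7) by $P_1(\Omega)$ gives

$$E_1[\operatorname{Reg}(\tilde\beta)\mid\Omega]\ge Na^2\{1-480(\eta+\sqrt\eta)\}.$$

On $\Omega$ we have $\|\beta\|^2\le\tau\sigma^2$. Choosing $\eta$ with $480(\eta+\sqrt\eta)\le\delta$ completes the proof. ∎

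**Proof of Corollary 3.1.** The upper bound is (3.1) with $B=A/C$. For the lower bound, suppose that an estimator satisfies the inequality in (1.4). Apply Theorem 3.2 with $\delta/2$ in place of $\delta$ and $B=CA$, enlarging $C$ so that $C\ge2/\delta$. If $c_B(a)<\infty$, the choice $\tau=c_B(a)/(1-a)$ gives

$$(1-\delta/2)N\psi(a)\le A+\pi c_B(a)/(1-a).$$

Since $N\psi(a)\ge B\ge2A/\delta$, it follows that $\pi\ge(1-\delta)Na^2/c_B(a)$. Take the supremum over $a$. ∎

**Proof of Theorem 3.3.** For (1), repeat the proof of Theorem 3.1 with the second bound of Lemma 6.2.

For (2), note that $g(s)\le4(\sqrt s-\sigma)_+^2$ and $\sigma^{-2}(\sigma^2-s)_+^2\le4(\sigma-\sqrt s)_+^2$. The inequality $\varphi(z)\le\|\beta\|_\circ+\sigma\varphi(\zeta)$ gives

$$E(\sqrt s-\sigma)_+^2\le\|\beta\|_\circ^2/\bar\varphi^2+\sigma^2\omega.$$

By Anderson (1955), translating a symmetric convex set cannot increase its centered normal measure. Thus $\varphi(z)$ is stochastically at least $\sigma\varphi(\zeta)$, and $E(\sigma-\sqrt s)_+^2\le\sigma^2\omega$. Now apply Lemmas 6.1 and 6.2.

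For (3), take $\sigma^2=1-a$, and draw $\theta\sim\mathcal N_N(0,aI_N)$ and $\sqrt n\,\beta_0\sim\mathcal N(0,a)$ independently. Choose $\beta$ attaining $\varphi(\theta)$. Marginally $y\sim\mathcal N_n(0,I_n)$, so $E\|\tilde\theta\|^2\le A$. Minkowski's inequality gives

$$(\sqrt{Na}-\sqrt A)_+^2\le E\|\tilde\theta-\theta\|^2\le K(1-a)+\pi a\,E\varphi(\zeta)^2.$$

Let $a\uparrow1$. ∎

**Proof of Proposition 4.1.** (1) Take a $k$ whose term in $G_{12B}$ is positive. Then $\ell=\log\{N/(4Bk)\}>1$. Put $a^2=\min(1,\ell/k)/4$, and let $t_i=a$ for $i\le N-k$ and $t_i=0$ otherwise. Since $ka^2\ge1/4$,

$$kI(a)\le ka^2/2\le\ell\le L(a).$$

Thus $t$ is feasible and $\Pi_B\ge aH_k$, which proves the lower bound.

Conversely, let $t$ be feasible for $a$, and let $j$ be the number of indices with $t_i<a/2$. By (2.1), $ja^2\le16L(a)$. Put $k=\max(j,\lceil a^{-2}\rceil)$ and $x=ka^2$. Then $L(a)\ge0$, and either $x\le16L(a)$ or $x\le2$. Since $x/32+\log(12/x)>0$ for all $x>0$, in both cases

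$$\log\frac{12N}{Bk}=L(a)+\log\frac{12}x\ge\frac{ka^2}{32}.$$

In particular, $k<N$. Also $\sum_{i\le r}t_i/d_i^2\ge aN/(2H_k)$. Hence

$$\frac{Na^2}{\sum_{i\le r}t_i/d_i^2}\le2aH_k\le2\sqrt{32}\,G_{B/12}\le12\,G_{B/12}.$$

(2) By (2.4) and the Cauchy–Schwarz inequality, every feasible $t$ satisfies $\sum_i(a-t_i)/d_i^2\le\gamma aN/H$. Thus $c_B(a)\ge(1-\gamma)aN/H$, which gives both upper bounds.

If $Na^2\ge B$, the vector $t_i\equiv a$ is feasible, so $c_B(a)\le aN/H$. Letting $a\uparrow1$ gives $\Pi_B\ge H$. For $\tau>0$, take $a=H\tau/(N+H\tau)$, for which $N\psi(a)=(H\tau)^2/(N+H\tau)$. If $Na^2\ge B$, this is at most $\Phi_B(\tau)$. Otherwise $a<1/2$ and $N\psi(a)<2B$. ∎
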